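# WILKS' BOUND AND QUICK CONSISTENCY IN EXPONENTIAL FAMILIES UNDER A CONDITION ON THE SAMPLE ALONE

Claude

*Autonomous unpublished manuscript*

Independent and identically distributed observations from an arbitrary exponential family with $k\ge2$ parameters are considered. Let $W_n$ be the likelihood ratio statistic at the true parameter, and let $H_n$ be the largest leverage of the observed sufficient statistics. It is proved that $P^n\{W_n>K(\tau)\chi^2_{k,\alpha},\,H_n\le\tau\}\le\alpha$ for $0<\tau<1$ and $0<\alpha\le1/2$, where $K(\tau)$ depends on $\tau$ only and tends to 1 as $\tau\to0$. No moment or regularity condition is imposed. The factor $K(\tau)$ can be omitted, with a uniformly vanishing excess in the level, if and only if $\tau k^{1/2}\to0$. For convex parameter sets, a subgaussian Hellinger bound with numerical constants follows for quasi maximum likelihood estimators on the event $\{H_n\le1/2\}$.

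*Key words and phrases.* Exponential families, likelihood ratio, Wilks' theorem, leverage, exponential bounds for consistency.

**1. Introduction.** Let $\mathscr P$ be an exponential family with sufficient statistic $T:X\to\mathbb R^k$, and let $x_1,\dots,x_n$ be independent observations from $P\in\mathscr P$. For quasi maximum likelihood estimators, in much more general families, Pfaff (1982) obtained

$$P^n\{\sqrt n\,d(\hat P_n,P)>z\}\le e^{-cz^2},\quad\text{for}\quad n\in\mathbb N,\ z\ge z_0,\tag{1.1}$$

where $d$ is the Hellinger distance. His conditions, and the constants $c$ and $z_0$, refer to the unknown measure $P$. The sample size at which Wilks' (1938) chi-square approximation becomes accurate also depends on $P$. Thus neither result says whether the likelihood can be trusted for the data at hand. The difficulty is real: for $k=3$ and every $n\ge5$, the likelihood ratio statistic $W_n$ can be arbitrarily large with probability at least $1/3$ (Example 4.5).

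We show that in exponential families the conditions on the distribution can be replaced by one condition on the sample. Let $H_n$ be the largest diagonal element of the hat matrix formed from the rows $(1,T(x_j))$. This number involves neither the parameter nor the dominating measure. Our main result, Theorem 4.1, is

$$P^n\{W_n>K(\tau)\,\chi^2_{k,\alpha},\ H_n\le\tau\}\le\alpha,\quad\text{for}\quad k\ge2,\ n\in\mathbb N,\ 0<\alpha\le\tfrac12.\tag{1.2}$$

Here $\chi^2_{k,\alpha}$ is the upper $\alpha$-quantile of the chi-square distribution. The function $K$ is finite on $(0,1)$, and $K(\tau)\to1$ as $\tau\to0$. The same $K$ serves for all families, dimensions, sample sizes and levels. Theorem 4.3 adds that

$$P^n\{W_n>\chi^2_{k,\alpha},\ H_n\le\tau\}\le\alpha+o(1)\tag{1.3}$$

holds uniformly in the family, $n$ and $\alpha$ if and only if $\tau\sqrt k\to0$. For convex parameter sets and maximum likelihood estimators, relation (1.1) takes the form

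$$P^n\{\sqrt n\,d(\hat P_n,P)>z,\ H_n\le\tfrac12\}\le e^{-z^2/12},\quad\text{for}\quad n\in\mathbb N,\ z\ge10\sqrt{k+1}.\tag{1.4}$$

For instance, (1.2) with $\tau=1/2$ applies in every log-linear model to all samples in which no cell count equals one.

Earlier bounds of order $k$ for $W_n$ rest on properties of the family. Portnoy (1988) proved Wilks' theorem for $k^{3/2}/n\to0$ under moment bounds in a neighbourhood of the true parameter. Spokoiny (2012) gave finite-sample results under conditions on exponential moments and smoothness. Bounds free of such conditions are known for $k=1$, by Chernoff's inequality, and for special families such as the multinomial (Agrawal, 2020). For logistic regression with $k\ge3$, Chardon, Pathak and Zhivotovskiy (2026) found that the worst-case order is $k\log(en/k)$ rather than $k$.

There are also methods which need no regularity. Wasserman, Ramdas and Balakrishnan (2020) replace $W_n$ by a split likelihood ratio. Chowdhury et al. (2023) use a threshold which depends on the family and typically grows like $k\log n$. Relation (1.2) concerns the ordinary statistic and the ordinary quantile. Its hypothesis is of the kind used by Huber (1973) for the design matrix in least squares theory, but it is imposed on the observations.

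The proof combines several known devices with one which appears to be new in this context. Known are the entropy inequality for mixtures of likelihood ratios (Catoni, 2007), priors built from part of the sample (Ambroladze et al., 2007), and mixing an alternative with the true density (Birgé and Massart, 1993). The new step is to average over all splits of the sample, and then to evaluate this average at a split drawn with probability proportional to a determinant. Such a split learns the scale of the data in every direction, and it withholds each observation with a probability proportional to one minus its leverage. The determinant identities come from volume sampling (Avron and Boutsidis, 2013; Dereziński and Warmuth, 2018; Dereziński, Liang and Mahoney, 2020).

All our bounds are one-sided and concern a simple hypothesis. They are joint probabilities, not probabilities conditional on $H_n\le\tau$. The explicit bound on $K$ is crude, and we give no rate for the convergence $K(\tau)\to1$.

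Section 2 fixes the notation. Sections 3, 4 and 5 contain the results, Section 6 treats examples, and Section 7 contains the proofs.

**2. Preliminaries.** Let $\nu$ be a $\sigma$-finite measure on $(X,\mathscr A)$, and let $T:X\to\mathbb R^k$ be measurable. An exponential family with $k$ parameters is a family $\mathscr P=\{P_\theta:\theta\in\Theta\}$ of probability measures with $\nu$-densities $p_\theta=\exp\{\langle\theta,T\rangle-\Lambda(\theta)\}$. The set $\Theta\subseteq\mathbb R^k$ need not be open, and the representation need not be minimal. The true measure is $P=P_{\theta_0}$. We put

$$\ell_n(\theta)=\sum_{j=1}^n\log\frac{p_\theta(x_j)}{p_{\theta_0}(x_j)},\qquad W_n=2\sup_{\theta\in\Theta}\ell_n(\theta)\in[0,\infty].$$

Being a lower semicontinuous function of $\sum T(x_j)$, the statistic $W_n$ is measurable. The Hellinger distance is given by $d(P_\theta,P_{\theta'})^2=1-\int(p_\theta p_{\theta'})^{1/2}d\nu$.

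2.1. DEFINITION. Let $y(x)=(1,T(x))\in\mathbb R^{k+1}$ and $y_j=y(x_j)$. The leverage of the $j$th observation is

$$h_j=\sup_{u\in\mathbb R^{k+1}}\frac{\langle u,y_j\rangle^2}{\sum_{i=1}^n\langle u,y_i\rangle^2},$$

where $0/0=0$. We write $H_n=\max_jh_j$, and $r_n$ for the dimension of the span of $y_1,\dots,y_n$.

Equivalently, $h_j=\langle y_j,M^{-1}y_j\rangle$, where $M=\sum y_iy_i^T$ is regarded as an operator on that span. Hence $h_j\le1$ and $\sum h_j=r_n\le k+1$. Leverages are invariant under invertible affine transformations of $T$, and they do not increase when observations are added.

2.2. DEFINITION. Let $0<\gamma\le1$. As in Pfaff (1982), a measurable map $\hat\theta_n:X^n\to\Theta$ is a quasi maximum likelihood estimator with coefficient $\gamma$ if $\ell_n(\hat\theta_n)\ge W_n/2+\log\gamma$ almost everywhere on $\{W_n<\infty\}$. We write $\hat P_n=P_{\hat\theta_n}$.

Let $S_k(t)$ be the probability that a chi-square variable with $k$ degrees of freedom exceeds $t$. For $t\ge0$,

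$$e^{t/2}S_k(t)=\frac1{\Gamma(k/2)}\int_0^\infty(t/2+u)^{k/2-1}e^{-u}\,du.\tag{2.3}$$

For $k\ge2$ it follows that $e^{t/2}S_k(t)$ is nondecreasing on the whole real line.

**3. Exponential moments of the likelihood ratio.** The following theorem holds for every exponential family, every $P\in\mathscr P$ and every $n\in\mathbb N$.

3.1. THEOREM. (i) *For $0<\eta<1$,*

$$\int_{\{H_n\le1-\eta\}}e^{\eta W_n/12}\,(\eta/24)^{2r_n}\,dP^n\le1.\tag{3.2}$$

(ii) *For $0<s<1$ and $\varepsilon>0$ there is $\tau>0$, depending only on $s$ and $\varepsilon$, such that*

$$\int_{\{H_n\le\tau\}}e^{sW_n/2}\Big(\frac{1-s}{1+\varepsilon}\Big)^{r_n/2}dP^n\le1.\tag{3.3}$$

(iii) *For $t>0$, with probability at least $1-e^{-t}$ either $H_n=1$ or*

$$W_n\le\frac{24}{1-H_n}\Big\{(2r_n+1)\log\frac{48}{1-H_n}+t\Big\}.$$

PROOF. See Section 7.4.

For a chi-square variable with $r$ degrees of freedom, the exponential moment corresponding to (3.3) equals $(1-s)^{-r/2}$. Note also that (iii) makes the likelihood almost surely bounded on $\{H_n<1\}$.

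**4. Comparison with the chi-square distribution.**

4.1. THEOREM. *There is a nondecreasing function $K:(0,1)\to[1,\infty)$ with*

$$K(\tau)\le\frac{75}{1-\tau}\log\frac{24}{1-\tau}\qquad\textit{and}\qquad\lim_{\tau\to0}K(\tau)=1$$

*such that*

$$P^n\{W_n>K(\tau)\,\chi^2_{k,\alpha},\ H_n\le\tau\}\le\alpha\tag{4.2}$$

*for every exponential family with $k\ge2$ parameters, every $P\in\mathscr P$, $n\in\mathbb N$, $0<\tau<1$ and $0<\alpha\le1/2$.*

PROOF. See Section 7.7.

Thus one may fix $\tau$ in advance, report the likelihood region with threshold $K(\tau)\chi^2_{k,\alpha}$ if $H_n\le\tau$, and report $\Theta$ otherwise. The coverage probability is at least $1-\alpha$.

The next theorem determines when the classical threshold needs no correction. Define

$$\Delta(k,\tau)=\sup\,[P^n\{W_n>t,\ H_n\le\tau\}-S_k(t)],$$

where the supremum extends over all exponential families with $k$ parameters and all $P$, $n$ and $t$.

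4.3. THEOREM. *Let $k_m\ge2$ and $0<\tau_m<1$, $m\in\mathbb N$. Then $\Delta(k_m,\tau_m)\to0$ if and only if $\tau_m\sqrt{k_m}\to0$.*

PROOF. See Section 7.6.

4.4. REMARKS.

1. No factor below 1 is possible in (4.2). In the normal location family $W_n$ has exactly the chi-square distribution, and $H_n\to0$ in probability.
2. A family with one parameter is covered by adding a zero coordinate to $T$, that is, with two degrees of freedom. One degree does not suffice. For Bernoulli observations with success probability $a/n$, all observations vanish with probability tending to $e^{-a}=S_2(2a)$. On that event $H_n=1/n$ and $W_n\to2a$.

4.5. EXAMPLE. (The condition cannot be omitted). Let $n\ge5$, $b\ge1$ and

$$T=\xi\,(\cos\omega,\sin\omega,1)+(2nb)^{-1}\zeta.$$

Here $\xi$, $\omega$, $\zeta$ are independent, $\xi$ is Bernoulli with mean $1/n$, $\omega$ is uniform on $[-\pi,\pi]$, and $\zeta$ is uniform on the unit ball of $\mathbb R^3$. Let $P$ be the law of $T$, and let $\mathscr P$ consist of all its exponential tilts. This is a regular family with a bounded statistic. Nevertheless,

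$$P^n\{W_n\ge\log b-6\}>1/3.$$

Moreover, every function $K$ satisfying (4.2) tends to infinity as $\tau\to1$.

PROOF. See Section 7.8.

**5. Quick consistency.** The bounds on $W_n$ carry over to the Hellinger error of the estimators.

5.1. COROLLARY. *Let $\Theta$ be convex, and let $\hat\theta_n$ be a quasi maximum likelihood estimator with coefficient $\gamma$. Then*

$$P^n\{\sqrt n\,d(\hat P_n,P)>z,\ H_n\le\tfrac12\}\le e^{-z^2/12}$$

*for every $n\in\mathbb N$ and $z\ge\{93(k+1)+\log(1/\gamma)\}^{1/2}$. If $k\ge2$, $0<\tau<1$ and $0<\alpha\le1/2$, then*

$$P^n\{4n\,d(\hat P_n,P)^2>K(\tau)\chi^2_{k,\alpha}+2\log(1/\gamma),\ H_n\le\tau\}\le\alpha.$$

PROOF. See Section 7.9.

**6. Verification of the condition.** For given data, $H_n$ can simply be computed. We describe three situations in which more can be said.

6.1. EXAMPLE. (Log-linear models). By Definition 2.1, an observation whose value occurs $m$ times in the sample has leverage at most $1/m$. Therefore $H_n\le1/m$ whenever every nonzero cell count is at least $m$. The design, the number of cells, the number of empty cells and the cell probabilities are unrestricted. In this sense (4.2) is a rigorous form of the customary rules on minimal cell counts, with observed counts in place of expected ones.

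6.2. EXAMPLE. (Poisson regression). Let $N_1,\dots,N_m$ be independent Poisson variables with means $\mu_i\exp\langle\theta,z_i\rangle$, where $\mu_i>0$ and $z_i\in\mathbb R^k$ are arbitrary and $k\ge2$. Let $W$ be the likelihood ratio statistic at the true parameter. With the inverse taken on the range, put

$$H=\max_{i:N_i>0}\Big\langle z_i,\Big(\sum_jN_jz_jz_j^T\Big)^{-1}z_i\Big\rangle,$$

and $H=0$ if all counts vanish. For $0<\tau<1$ and $0<\alpha\le1/2$, the event $\{W>K(\tau)\chi^2_{k,\alpha},\,H<\tau\}$ has probability at most $\alpha$.

6.3. EXAMPLE. (Families with fourth moments). Let the family and $k\ge2$ depend on $n$, with $k/n\to0$. Assume that under $P$ the statistic $T$ has mean zero and unit covariance matrix, and that $\int\langle u,T\rangle^4dP\le B$ for all unit vectors $u$ and a fixed $B$. Put $m_n=\max_j|T(x_j)|^2/n$. If $m_n\to0$ in probability, then

$$\limsup_nP^n\{W_n>(1+\varepsilon)\chi^2_{k,\alpha}\}\le\alpha,\quad\text{for}\quad\varepsilon>0,\ 0<\alpha\le\tfrac12.$$

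If $\sqrt k\,m_n\to0$ in probability, this also holds for $\varepsilon=0$. When $|T|^2=O(k)$, the two hypotheses hold for $k/n\to0$ and for $k^{3/2}/n\to0$, respectively. No measure other than $P$ enters these assumptions.

PROOFS. See Section 7.10.

**7. Proofs.** Call $f\in\mathbb R^{k+1}$ *admissible* for a probability measure $Q$ if $\int e^{\langle f,y\rangle}dQ\le1$, and put

$$L_Q=\sup\Big\{\sum_{j=1}^n\langle f,y_j\rangle:\ f\text{ admissible for }Q\Big\}.$$

Every function $\log(p_\theta/p_{\theta_0})$ equals $\langle f,y\rangle$ for some $f$ admissible for $P$. Hence $W_n\le2L_P$. We write $\mathrm{KL}$ for relative entropy, and $\preceq$ for the usual order of symmetric matrices.

Three lemmas precede the proof of Theorem 3.1. For $0<p<1$, $q=1-p$ and $A\subseteq\{1,\dots,n\}$, put

$$\rho_0(A)=p^{|A|}q^{n-|A|},\qquad U_A=\operatorname{span}\{y_j:j\in A\},\qquad M_A=\frac1p\sum_{j\in A}y_jy_j^T.$$

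7.1. LEMMA. (Random split). *Fix a sample with $H_n\le\tau$. Let $U$ be the span of all $y_j$, and let $r=r_n$. Taking determinants on $U$, define*

$$\rho(A)=\rho_0(A)\det M_A/\det M.$$

*Then $\rho$ is a probability distribution, concentrated on the sets with $U_A=U$. With $a_j=\langle y_j,M_A^{-1}y_j\rangle$ it has the properties*:

(i) $\rho\{A:j\notin A\}=q(1-h_j)$.

(ii) $\mathrm{KL}(\rho,\rho_0)\le r\tau/p$.

(iii) $E_\rho a_j\le h_j$ *and* $E_\rho|a_j-h_j|\le h_j(\tau/p)^{1/2}$.

PROOF. After a linear change of coordinates in $U$ we may assume $M=I$, so that $h_j=|y_j|^2$. For a fixed matrix $C$, the function $\det(C+\sum w_jy_jy_j^T)$ is affine in each $w_j$. Under $\rho_0$, the weights $w_j=p^{-1}1\{j\in A\}$ are independent with mean 1. Hence

$$E_{\rho_0}\det(C+M_A)=\det(C+I).$$

The choice $C=0$ shows that $\rho$ has mass 1. The same argument with $w_j=0$ gives $\rho\{j\notin A\}=q\det(I-y_jy_j^T)$, which is (i).

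By (i),

$$E_\rho M_A=\sum_j(1+qh_j/p)\,y_jy_j^T\preceq(1+\tau/p)I.$$

Thus $\mathrm{KL}(\rho,\rho_0)=E_\rho\log\det M_A\le E_\rho\operatorname{tr}(M_A-I)\le r\tau/p$.

The difference $\det(M_A+y_jy_j^T)-\det M_A$ is nonnegative and has $\rho_0$-mean $h_j$. It equals $a_j\det M_A$ when $M_A$ is invertible. This gives $E_\rho a_j\le h_j$. The Cauchy–Schwarz inequality gives $h_j^2/a_j\le\langle y_j,M_Ay_j\rangle$, and therefore

$$E_\rho\frac{(a_j-h_j)^2}{a_j}\le h_j-2h_j+(1+\tau/p)h_j=h_j\tau/p.$$

A second application of that inequality completes (iii). □

Fix $0<s<1$, and put

$$\beta=s(1-s),\qquad g(t)=\log(1-s+se^t),\qquad\psi(t)=g(t)-st.$$

For $w\ge0$ and a standard normal variable $\xi$, put

$$D_1(t,w)=g(t)-Eg(t-w/2+\sqrt w\,\xi),\qquad D_2(t,w)=E\psi(t+\sqrt w\,\xi)-\psi(t).$$

7.2. LEMMA. *For every real $t$ we have $\psi(t)\ge0$, and*:

(i) $(1-s)t\le\psi(t)+\log(1/s)$ *and* $|t|\le(2\psi(t)/\beta)^{1/2}+\psi(t)/\beta$.

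(ii) $0\le\partial D_1/\partial w\le1/2$ *and* $0\le\partial D_2/\partial w\le1/8$.

(iii) *For $w\le1$,*

$$D_1(t,w)\le w\{s^2/2+\psi(t)^{1/2}+w^{1/2}\},\qquad D_2(t,w)\le w\{\beta/2+\psi(t)^{1/2}+w^{1/2}\}.$$

PROOF. We have $0<g'<1$, $g'(0)=s$, $g''=g'(1-g')\le1/4$ and $|g'''|\le g''$. Hence $\psi''(t)\ge\beta e^{-|t|}$. Since $\psi(0)=\psi'(0)=0$,

$$\psi(t)\ge\beta(e^{-|t|}-1+|t|)\ge\beta t^2/(2+|t|).$$

Solving for $|t|$ gives the second part of (i). The first part follows from $g(t)\ge t+\log s$.

By the heat equation,

$$\frac{\partial D_1}{\partial w}=\tfrac12E\big[g'(t-w/2+\sqrt w\,\xi)^2\big],\qquad\frac{\partial D_2}{\partial w}=\tfrac12Eg''(t+\sqrt w\,\xi).$$

This proves (ii).

From $\psi\ge0$ and $\psi''\le1/4$ we get $\psi'^2\le\psi/2$. Thus $|g'(t+u)-s|\le\psi(t)^{1/2}+|u|/4$ for all $u$. Insert this in the inequalities $g'^2\le s^2+2|g'-s|$ and $g''\le\beta+|g'-s|$, and integrate the two derivatives from $0$ to $w$. This gives (iii). □

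7.3. LEMMA. (Basic inequality). *Let $s,p\in(0,1)$, $0<\kappa\le1$ and $v>0$. There is a measurable function $\mathscr E\ge0$ on $X^n$ with $\int\mathscr E\,dP^n=1$ which has the following property. If $H_n\le\tau$, if $f$ is admissible for $P$, and if $f_j=\langle f,y_j\rangle$, then, in the notation of Lemma 7.1,*

$$\begin{aligned}\log\mathscr E\ge{}&q\sum_{j=1}^n(1-h_j)g(f_j)-\sum_{j=1}^nE_\rho D_1(f_j,va_j)\\&-\frac\kappa pE_\rho\sum_{j\in A}\{\psi(f_j)+D_2(f_j,va_j)\}-r\Big(B_0+\frac\tau p\Big),\end{aligned}\tag{7.3.1}$$

*where*

$$B_0=\frac12\log\frac1{ev\kappa\beta}+\log\Big\{1+\Big(\frac p{\kappa\beta}\Big)^{1/2}\Big\}.$$

PROOF. For each $A$, regard $M_A$ as an invertible operator on $U_A$. For $u\in U_A$ define

$$\varphi_{A,u}(y)=1-s+s\exp\{\langle u,y\rangle-\tfrac v2\langle y,M_A^{-1}y\rangle\},\qquad y\in U_A,$$

and put $\varphi_{A,u}(y)=1-s$ for $y\notin U_A$. This function of $y$ is bounded and positive. Let $\Pi_A$ be the probability measure on $U_A$ with Lebesgue density proportional to

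$$\exp\Big\{-\frac\kappa p\sum_{j\in A}\psi(\langle u,y_j\rangle)\Big\}.\tag{7.3.2}$$

This function is integrable by Lemma 7.2(i). For empty $A$, let $\Pi_A$ be the point mass at 0. Define

$$\mathscr E=\sum_A\rho_0(A)\int\prod_{j\notin A}\frac{\varphi_{A,u}(y_j)}{\int\varphi_{A,u}(y)\,dP}\ \Pi_A(du).$$

Both $\varphi_{A,u}$ and $\Pi_A$ depend only on the observations with indices in $A$. Conditioning on these observations shows that $\int\mathscr E\,dP^n=1$.

Now fix the sample and $f$, and let $\bar f$ be the orthogonal projection of $f$ on $U$. For $\rho(A)>0$, let $\Gamma_A$ be the normal distribution on $U=U_A$ with mean $\bar f$ and covariance $vM_A^{-1}$. The quadratic term in $\varphi_{A,u}$ cancels the variance of $\langle u,y\rangle$, so that

$$\iint\varphi_{A,u}(y)\,dP\ \Gamma_A(du)=1-s+s\int_{\{y\in U\}}e^{\langle f,y\rangle}dP\le1.$$

Hence $\log\int\varphi_{A,u}\,dP$ has nonpositive $\Gamma_A$-mean. Moreover, $\log\varphi_{A,u}(y_j)$ has $\Gamma_A$-mean $g(f_j)-D_1(f_j,va_j)$.

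In the definition of $\mathscr E$, change the measure from $\rho_0(A)\Pi_A(du)$ to $\rho(A)\Gamma_A(du)$ and apply Jensen's inequality. This gives

$$\log\mathscr E\ge E_\rho\Big[\sum_{j\notin A}\{g(f_j)-D_1(f_j,va_j)\}-\mathrm{KL}(\Gamma_A,\Pi_A)\Big]-\mathrm{KL}(\rho,\rho_0).\tag{7.3.3}$$

It remains to bound $\mathrm{KL}(\Gamma_A,\Pi_A)$. The substitutions $y\to M_A^{-1/2}y$, $u\to M_A^{1/2}u$ allow us to assume $M_A=I$. Then $y_j=\sqrt{a_j}\,e_j$ with unit vectors $e_j$. The numbers $c_j=a_j/p$, $j\in A$, satisfy

$$\sum_{j\in A}c_je_je_j^T=I,\qquad\sum_{j\in A}c_j=r,\qquad0<c_j\le1.\tag{7.3.4}$$

Under (7.3.4), Ball's (1989) form of the Brascamp–Lieb inequality states that

$$\int\prod_{j\in A}F_j(\langle u,e_j\rangle)^{c_j}du\le\prod_{j\in A}\Big(\int F_j\Big)^{c_j}$$

for nonnegative integrable functions $F_j$ on the line. We take $F_j(t)=\exp\{-\kappa\psi(\sqrt{a_j}\,t)/a_j\}$. The left side is then the integral $Z_A$ of (7.3.2).

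By Lemma 7.2(i), for $b>0$,

$$\int e^{-b\psi(t)/\beta}dt\le2\int_0^\infty e^{-z}\{(2z/b)^{1/2}+z/b\}\,dz=(2\pi/b)^{1/2}+2/b.$$

With $b=\kappa\beta/a_j$ and $a_j\le p$, this yields

$$\int F_j\le\Big(\frac{2\pi}{\kappa\beta}\Big)^{1/2}\Big\{1+\Big(\frac p{\kappa\beta}\Big)^{1/2}\Big\}.$$

Consequently,

$$\begin{aligned}\mathrm{KL}(\Gamma_A,\Pi_A)&=-\frac r2\log(2\pi ev)+\log Z_A+\frac\kappa p\sum_{j\in A}E\psi(f_j+\sqrt{va_j}\,\xi)\\&\le rB_0+\frac\kappa p\sum_{j\in A}\{\psi(f_j)+D_2(f_j,va_j)\}.\end{aligned}$$

Insert this in (7.3.3), and use $D_1\ge0$ and Lemma 7.1(i), (ii). □

7.4. PROOF OF THEOREM 3.1. Let $f$ be admissible for $P$. Write $\ell=\sum f_j$, $\psi_j=\psi(f_j)$ and $\Psi=\sum\psi_j$. If $H_n\le\tau$, then

$$\sum_j(1-h_j)g(f_j)\ge s\ell+(1-\tau)\Psi-s\sum_jh_jf_j.\tag{7.4.1}$$

We shall choose the parameters so that $\Psi$ cancels from (7.3.1).

(i) Take $\tau=1-\eta$, $p=1/2$, $v=1$, $s=\eta/3$ and $\kappa=\eta/8$. By Lemma 7.2(i),

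$$s\sum_jh_jf_j\le\frac s{1-s}\{\Psi+r\log(1/s)\}\le\frac\eta2\Psi+r.$$

Hence the first term of (7.3.1) is at least $\eta\ell/6+\eta\Psi/4-r/2$.

By Lemmas 7.1(iii) and 7.2(ii), the sum involving $D_1$ is at most $r/2$. By Lemma 7.2(ii) and (7.3.4), the term with the factor $\kappa/p$ is at most $\eta\Psi/4+r/64$. Since $\kappa\beta\ge\eta^2/36$, we have $B_0\le2\log(6/\eta)-1/2$. Finally, $\tau/p\le2$. Altogether,

$$\log\mathscr E\ge\eta\ell/6-r\{2\log(6/\eta)+5/2+1/64\}\ge\eta\ell/6-2r\log(24/\eta).$$

The left side does not depend on $f$. Take the supremum over $f$, exponentiate and integrate. This proves (3.2).

(ii) Put $\delta=\tau^{1/4}$, $p=\delta^2$ and $v=1/s$, and let $1/2\le\kappa\le1$. Assume that $\tau$ is so small that $vp\le1$. Below, $C$ denotes constants depending only on $s$.

Since $\sum h_j^2\le\tau r$, we have

$$\sum_jh_j\psi_j^{1/2}\le(\tau r\Psi)^{1/2}\le\delta^2(r+\Psi).\tag{7.4.2}$$

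Together with Lemma 7.2(i), this gives $\sum h_j|f_j|\le C\delta(r+\Psi)$. By (7.4.1), the first term of (7.3.1) is therefore at least

$$qs\ell+\Psi-C\delta(r+\Psi).$$

By Lemmas 7.1(iii) and 7.2(ii), (iii), and by (7.4.2),

$$\sum_jE_\rho D_1(f_j,va_j)\le\sum_j\{D_1(f_j,vh_j)+vh_j\delta/2\}\le\frac{sr}2+C\delta(r+\Psi).$$

By Lemma 7.1(i),

$$p^{-1}E_\rho\sum_{j\in A}\psi_j\le(1+\delta^2)\Psi.$$

For $j\in A$ we have $va_j\le vp\le1$ and $c_j\psi_j^{1/2}\le\delta c_j+\psi_j/\delta$. Lemma 7.2(iii), relation (7.3.4) and the preceding display now give

$$\begin{aligned}\frac1pE_\rho\sum_{j\in A}D_2(f_j,va_j)&\le vE_\rho\sum_{j\in A}c_j\{\beta/2+\psi_j^{1/2}+(vp)^{1/2}\}\\&\le\frac{(1-s)r}2+C\delta(r+\Psi).\end{aligned}$$

Finally,

$$B_0+\frac\tau p\le\frac12\log\frac1{\kappa(1-s)}-\frac12+C\delta.$$

The terms $sr/2$, $(1-s)r/2$ and $-r/2$ cancel. With a constant $C_s$ independent of $\kappa$ we arrive at

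$$\log\mathscr E\ge(1-\delta^2)s\ell-\frac r2\log\frac1{\kappa(1-s)}+(1-\kappa)\Psi-C_s\delta(r+\Psi).$$

For small $\delta$ we may take $\kappa=1-C_s\delta$. Then

$$\log\mathscr E\ge(1-\delta^2)sL_P-\frac r2\log\frac{e^{2C_s\delta}}{(1-C_s\delta)(1-s)}.$$

Apply this with $s$ replaced by some $s'\in(s,1)$ satisfying $(1-s)/(1-s')<1+\varepsilon$, and choose $\delta$ small. This gives (3.3).

(iii) For $\eta=2^{-i}$, $i\ge1$, relation (3.2) shows that the event

$$H_n\le1-\eta,\qquad W_n>\frac{12}\eta\{2r_n\log(24/\eta)+\log(1/\eta)+t\}$$

has probability at most $2^{-i}e^{-t}$. Outside the union of these events, use the value of $\eta$ with $\eta\le1-H_n<2\eta$. □

The next lemma treats bounded statistics. Theorem 4.3 will be reduced to it.

7.5. LEMMA. *Consider a sequence of probability measures $Q$, sample sizes $n$ and dimensions $l\ge1$. Suppose that $T$ is $Q$-almost surely an affine function of a vector $V$ in $\mathbb R^l$ with*

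$$\int V\,dQ=0,\qquad n\int VV^TdQ=I,\qquad|V|^2\le\sigma,$$

*where $\sigma\sqrt l\to0$. Then $Q^n\{2L_Q>t\}\le S_l(t)+o(1)$, uniformly in $t$.*

PROOF. We may assume $\sigma\le1$; the constants $C$ below are numerical. Let $\lambda=nQ$, and let $\|\cdot\|$ be the norm of $L_2(\lambda)$. The coordinates of $V$ are orthonormal in this space. Put $V_j=V(x_j)$, $Z=\sum V_j$ and $u=\langle Z,V\rangle$, so that $u$ is a random element of $L_2(\lambda)$.

For a fixed vector $e$, Bernstein's inequality gives $E\langle Z,e\rangle^4\le C|e|^4$ and $E\langle Z,e\rangle^6\le C|e|^6$. The same bounds hold for partial sums. Since $\int|V|^2d\lambda=l$,

$$E\int u^4d\lambda\le C\sigma l,\qquad E\int u^6d\lambda\le C\sigma^2l\to0.\tag{7.5.1}$$

Let $b=u\,1\{|u|>1/4\}$, and let $\tilde b$ be the orthogonal projection of $b$ on the affine functions of $V$. By (7.5.1), $\|b\|\to0$ in probability. Also $|\tilde b|\le(n^{-1/2}+\sigma^{1/2})\|b\|$. Hence, with probability tending to 1, we have $|\tilde b|\le1/4$, and the function $w=u-b+\tilde b$ satisfies $|w|\le1/2$.

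As $b-\tilde b$ is orthogonal to the affine functions,

$$\int w\,d\lambda=0,\qquad\int wV\,d\lambda=Z,\qquad\|w\|^2\le|Z|^2+\|b\|^2.$$

Thus $1+w$ is a $Q$-density under which $y$ has mean $n^{-1}\sum y_j$. For $f$ admissible for $Q$, Jensen's inequality gives

$$\sum_j\langle f,y_j\rangle=\int\langle f,y\rangle(1+w)\,d\lambda\le\int(1+w)\log(1+w)\,d\lambda.$$

We have $2(1+w)\log(1+w)\le2w+w^2-w^3/3+Cw^4$. Expanding $w=(u-b)+\tilde b$ and using $|b|^3\le4u^4$, we also get $|w^3-u^3|+w^4\le C(u^4+\tilde b^2)$. Therefore, with $R(Z)=\int\langle Z,V\rangle^3d\lambda$,

$$2L_Q\le|Z|^2-\tfrac13R(Z)+C\int u^4d\lambda+C\|b\|^2.\tag{7.5.2}$$

To estimate $R(Z)$, note that $|R(V_1)|\le\sigma|V_1|^2$. Hence $|ER(Z)|=n|ER(V_1)|\le\sigma l$. With $Z'=Z-V_1$,

$$R(Z)-R(Z')=3\Big\langle V_1,\int\langle Z',V\rangle^2V\,d\lambda\Big\rangle+3\Big\langle Z',\int\langle V_1,V\rangle^2V\,d\lambda\Big\rangle+R(V_1).$$

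By independence and Bessel's inequality, the second moments of these three terms, multiplied by $n$, are at most

$$9E\int\langle Z',V\rangle^4d\lambda\le C\sigma l,\qquad9nE\int\langle V_1,V\rangle^4d\lambda\le9\sigma^2l,\qquad\sigma^3l.$$

The Efron–Stein inequality gives $\operatorname{Var}R(Z)\le nE\{R(Z)-R(Z')\}^2\le C\sigma l$. Since $\sigma\sqrt l\to0$, relations (7.5.1) and (7.5.2) yield

$$2L_Q\le|Z|^2+o_P(\sqrt l).\tag{7.5.3}$$

It suffices to consider subsequences on which $l$ is constant or tends to infinity. In the first case, $Z$ is asymptotically standard normal by Lindeberg's theorem.

In the second case, let $Z_j=V_1+\dots+V_j$ and write

$$|Z|^2-l=\sum_j(|V_j|^2-l/n)+2\sum_j\langle V_j,Z_{j-1}\rangle.$$

The first sum has variance at most $\sigma l$. The second is a martingale, whose conditional variances add up to $n^{-1}\sum|Z_{j-1}|^2$. This quantity has mean $l(n-1)/(2n)$, where $n\ge l/\sigma\to\infty$. Its variance is at most $3l$, because $\operatorname{Var}|Z_j|^2\le\sigma l+2l$. The fourth moments of the martingale increments add up to at most $C\sigma l$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that $(|Z|^2-l)/\sqrt{2l}$ is asymptotically standard normal.

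In both cases $(|Z|^2-l)/\sqrt{2l}$ has the same continuous limit law as the standardized chi-square variable. The assertion follows from (7.5.3). □

7.6. PROOF OF THEOREM 4.3. We suppress the index $m$.

*Sufficiency.* Let $\tau\sqrt k\to0$. Suppose that, for some $\varepsilon>0$ and along a subsequence, there are families and $P$, $n$, $t$ with

$$P^n\{2L_P>t,\ H_n\le\tau\}\ge S_k(t)+2\varepsilon.$$

We first replace the random matrix $M$ by a fixed one. Take an independent second sample, with vectors $y_j'$ and matrix $M'$. If both samples have leverages at most $\tau$, then so has the pooled sample. Condition on the unordered pairs $\{y_j,y_j'\}$, suppose that the pooled leverages are at most $\tau$, and normalize $M+M'$ to be the identity on its range. Then $M-M'$ is distributed as $\sum\epsilon_jB_j$, where the $\epsilon_j$ are independent random signs and

$$B_j=y_jy_j^T-y_j'y_j'^T,\qquad\sum_jB_j^2\preceq2\tau I.$$

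For symmetric matrices of order $D$, the operator norm of such a sum exceeds $z$ with probability at most $2D\exp\{-z^2/(2\|\sum B_j^2\|)\}$ (Tropp, 2012, Theorem 4.1). Take $z=1/3$. Then

$$\tfrac12M'\preceq M\preceq2M'\tag{7.6.1}$$

fails with conditional probability at most $2(k+1)e^{-1/(36\tau)}$, which tends to zero.

Since $P^n\{H_n\le\tau\}\ge2\varepsilon$, Fubini's theorem provides a fixed second sample for which, eventually, the event

$$F=\{2L_P>t,\ H_n\le\tau,\ \text{(7.6.1) holds}\}$$

satisfies

$$P^n(F)\ge S_k(t)+\varepsilon.\tag{7.6.2}$$

After an invertible affine transformation of $T$, we may assume $M'=\operatorname{diag}(n,I_l,0)$ with $0\le l\le k$. On $F$, Definition 2.1 and (7.6.1) show that every observation lies in

$$G=\{x:\ T(x)\in\mathbb R^l\times\{0\},\ |T(x)|^2\le2\tau\}.$$

Put $Q=P(\cdot\mid G)$ and $P(G)^n=e^{-a}$. Then $Q^n(F)\ge\varepsilon$.

On $F$, relation (7.6.1) also gives $\sum_j(\langle e,T(x_j)\rangle-c)^2\ge1/2$ for all unit vectors $e\in\mathbb R^l$ and all real $c$. Choose $c=\int\langle e,T\rangle dQ$ and take expectations. This shows that $n\operatorname{Cov}_Q(T)\succeq(\varepsilon/2)I_l$ on $\mathbb R^l$. If $l\ge1$, Lemma 7.5 therefore applies to

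$$V=\{n\operatorname{Cov}_Q(T)\}^{-1/2}\Big(T-\int T\,dQ\Big),\qquad\sigma=16\tau/\varepsilon.$$

If $l=0$, then $L_Q=0$ on $G^n$.

If $f$ is admissible for $P$, then subtracting $a/n$ from its first coordinate makes it admissible for $Q$. Hence $L_P\le L_Q+a$, and

$$P^n(F)\le e^{-a}Q^n\{2L_Q>t-2a\}\le e^{-a}S_k(t-2a)+o(1)\le S_k(t)+o(1).$$

The last step uses (2.3) and $k\ge2$. This contradicts (7.6.2).

*Necessity.* Consider the family of $k$ independent Bernoulli coordinates, with true success probabilities $\mu/n$. Let $n\to\infty$ for fixed $k$ and $\mu$. With probability tending to 1, no observation has two nonzero coordinates. The coordinate sums converge in total variation to independent Poisson variables $N_1,\dots,N_k$ with mean $\mu$. For fixed values of these sums, $W_n$ converges to

$$W=2\mu\sum_{i=1}^k\{(1+u_i)\log(1+u_i)-u_i\},\qquad u_i=N_i/\mu-1.$$

By Example 6.1 and Fatou's lemma,

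$$\Delta(k,\tau)\ge\Pr\{W>t,\ \min_iN_i\ge1/\tau\}-S_k(t).\tag{7.6.3}$$

Taylor's formula gives $W\ge\sum(\mu u_i^2+R_i)$, where

$$R_i=\mu(-u_i^3/3+u_i^4/6-u_i^5/10).$$

The central Poisson moments of orders 3, 4, 5 are $\mu$, $3\mu^2+\mu$ and $10\mu^2+\mu$. Hence $ER_i=1/(6\mu)+O(\mu^{-2})$ as $\mu\to\infty$. Also $ER_i^2=O(1/\mu)$ and $\Pr\{N_i<\mu/2\}\le e^{-\mu/8}$.

Suppose that $\tau\sqrt k\ge c>0$ along a subsequence. We may assume that $k$ tends to infinity or is constant.

If $k\to\infty$, take $\mu=2\sqrt k/c$. Then $\min N_i\ge1/\tau$ with probability tending to 1. Moreover, $k^{-1/2}\sum R_i\to c/12$ in probability, and $(\sum\mu u_i^2-k)/\sqrt{2k}$ is asymptotically standard normal. Thus the right side of (7.6.3), for $t=k$, has a positive lower limit.

If $k$ is constant, put $\tau_0=c/\sqrt k$. Since $W\le2\sum\mu u_i^2$, the second moment of $W$ stays bounded as $\mu\to\infty$. For large $\mu$ it follows that

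$$E[W\,1\{\min_iN_i\ge1/\tau_0\}]\ge k+k/(6\mu)-O(\mu^{-2})>k=\int_0^\infty S_k(t)\,dt.$$

So the right side of (7.6.3), with $\tau_0$ in place of $\tau$, is positive for some $t$. Hence $\Delta(k,\tau)\ge\Delta(k,\tau_0)>0$. □

7.7. PROOF OF THEOREM 4.1. The median of the chi-square distribution exceeds $k-2/3$ (Chen and Rubin, 1986). Thus $t=\chi^2_{k,\alpha}$ satisfies $t\ge k-1\ge(k+1)/3$. By (2.3), $\alpha=S_k(t)\ge e^{-t/2}$. With $\eta=1-\tau$, relation (3.2) gives

$$P^n\{W_n>Kt,\ H_n\le\tau\}\le\exp\{-\eta Kt/12+6t\log(24/\eta)\}.$$

For $K=(75/\eta)\log(24/\eta)$ the right side is at most $e^{-t/2}\le\alpha$. Let $K(\tau)$ be the infimum of all $K\ge1$ for which (4.2) holds in all cases. The infimum is attained, because the inequality for $W_n$ in (4.2) is strict. Clearly $K(\tau)$ is nondecreasing.

Suppose that $K(\tau)>K_0>1$ for all $\tau$. Then there is a sequence of cases with $\tau\to0$, $t\ge k-1$ and

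$$P^n\{W_n>K_0t,\ H_n\le\tau\}>S_k(t).\tag{7.7.1}$$

If $t$ is bounded along a subsequence, we may assume that $k$ is constant and $t\to t_0\ge1$. By Theorem 4.3, the left side of (7.7.1) has upper limit at most $S_k(K_0t_0)<S_k(t_0)$. This is impossible.

Hence $t\to\infty$, and we may assume $k/t\to b\in[0,1]$. Put

$$J(b)=\sup_{0<s<1}\{s+b\log(1-s)\}=1-b+b\log b.$$

By (2.3), $S_k(t)\ge(t/2)^{k/2-1}e^{-t/2}/\Gamma(k/2)$. Stirling's formula then gives

$$\liminf\,(2/t)\log S_k(t)\ge-J(b).$$

On the other hand, for each fixed $s$ and $\varepsilon$, relation (3.3) eventually applies. Use Markov's inequality and $r_n\le k+1$, pass to the limit, and then optimize over $s$ and $\varepsilon$. The result is

$$\limsup\,(2/t)\log P^n\{W_n>K_0t,\ H_n\le\tau\}\le-K_0J(b/K_0).$$

The function $J$ decreases on $[0,1]$ and is positive on $[0,1)$. Therefore $K_0J(b/K_0)>J(b)$, which contradicts (7.7.1). □

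7.8. PROOF FOR EXAMPLE 4.5. With probability $(1-1/n)^{n-1}>1/3$, exactly one observation has $\xi=1$. Let $\omega_0$ be its angle, and take

$$\theta=(b\cos\omega_0,\ b\sin\omega_0,\ \tfrac12\log b-b).$$

Since $|\theta|\le2b$, the term containing $\zeta$ changes $\langle\theta,T\rangle$ by at most $1/n$. Hence $\sum\langle\theta,T(x_j)\rangle\ge\frac12\log b-1$. From $1-\cos\omega\ge2\omega^2/\pi^2$ we get $Ee^{-b(1-\cos\omega)}\le b^{-1/2}$. Thus

$$\int e^{\langle\theta,T\rangle}dP\le e^{1/n}(1+1/n)\le e^{2/n},$$

and $W_n\ge\log b-6$ follows.

The law of $T$ is absolutely continuous and $n\ge5$, so $H_n<1$ almost surely. For all $\tau$ sufficiently close to 1, the event $\{W_n\ge\log b-6,\,H_n\le\tau\}$ therefore has probability greater than $1/3$. For these $\tau$, relation (4.2) forces $K(\tau)\chi^2_{3,1/3}\ge\log b-6$. The number $b$ is arbitrary. □

7.9. PROOF OF COROLLARY 5.1. By Theorem 3.1 we may assume $W_n<\infty$. The midpoint $\theta'=(\hat\theta_n+\theta_0)/2$ belongs to $\Theta$. Its density is $(p_{\hat\theta_n}p_{\theta_0})^{1/2}/(1-d^2)$, where $d=d(\hat P_n,P)$. Therefore

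$$nd^2\le-n\log(1-d^2)=\ell_n(\theta')-\tfrac12\ell_n(\hat\theta_n)\le\tfrac14W_n+\tfrac12\log(1/\gamma).$$

The second assertion now follows from (4.2). By (3.2) with $\eta=1/2$, the probability in the first assertion is at most

$$\exp\{-z^2/6+\tfrac1{12}\log(1/\gamma)+2(k+1)\log48\}.$$

It remains to note that $24\log48<93$. □

7.10. PROOFS FOR EXAMPLES 6.2 AND 6.3. In Example 6.2, absorb the true parameter into the $\mu_i$. For large $n$, consider $n$ independent observations on $\{0,1,\dots,m\}$, where $i\ge1$ has probability $\mu_i/n$. Put $T(0)=0$ and $T(i)=z_i$, and take the family of all exponential tilts. The cell counts converge in total variation to $(N_1,\dots,N_m)$. For fixed counts, the inequality $n\log(1+t/n)\le t$ gives $W_n\ge W$.

With the sample mean $\bar T$ and $S=\sum N_iz_iz_i^T-n\bar T\bar T^T$, the leverages are

$$h_j=1/n+\langle T(x_j)-\bar T,\ S^{-1}(T(x_j)-\bar T)\rangle.$$

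For fixed counts, $\bar T=O(1/n)$, and $\bar T$ lies in the range of $\sum N_iz_iz_i^T$. Hence $H_n\to H$. Now apply (4.2) and Fatou's lemma.

In Example 6.3, the vector $y=(1,T)$ has second moment matrix $I$ and satisfies $\int\langle u,y\rangle^4dP\le8B|u|^4$. Under these conditions, Oliveira (2016) shows that, with probability at least $1-\delta$, the least eigenvalue of $M/n$ is at least

$$1-C\{B(k+1+\log(2/\delta))/n\}^{1/2},$$

where $C$ is numerical. Thus $H_n\le2/n+2m_n$ with probability tending to 1. The first assertion follows from Theorem 4.1. Under the second hypothesis there are numbers $\tau_n$ with $\tau_n\sqrt k\to0$ and $P^n\{H_n>\tau_n\}\to0$, so Theorem 4.3 applies. □

## REFERENCES

AGRAWAL, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66** 6297–6302.

AMBROLADZE, A., PARRADO-HERNÁNDEZ, E., and SHAWE-TAYLOR, J. (2007). Tighter PAC-Bayes bounds. *Adv. Neural Inf. Process. Syst.* **19**.

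AVRON, H., and BOUTSIDIS, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* **34** 1464–1499.

BALL, K. (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Math.* **1376** 251–260. Springer, Berlin.

BIRGÉ, L., and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

CATONI, O. (2007). *PAC-Bayesian Supervised Classification.* IMS Lecture Notes–Monograph Series **56**.

CHARDON, H., PATHAK, R., and ZHIVOTOVSKIY, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

CHEN, J., and RUBIN, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.* **4** 281–283.

CHOWDHURY, S. R., SAUX, P., MAILLARD, O.-A., and GOPALAN, A. (2023). Bregman deviations of generic exponential families. *Proc. 36th Conference on Learning Theory.*

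DEREZIŃSKI, M., LIANG, F., and MAHONEY, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. *Proc. 23rd Internat. Conference on Artificial Intelligence and Statistics.*

DEREZIŃSKI, M., and WARMUTH, M. K. (2018). Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* **19**.

HALL, P., and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

HUBER, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

OLIVEIRA, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166** 1175–1194.

PFAFF, T. (1982). Quick consistency of quasi maximum likelihood estimators. *Ann. Statist.* **10** 990–1005.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

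SPOKOINY, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* **40** 2877–2909.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WASSERMAN, L., RAMDAS, A., and BALAKRISHNAN, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117** 16880–16890.

WILKS, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.* **9** 60–62.
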